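\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Wb}{\bar{\mathbf{W}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\textbf{A Short Convergence Proof for\\ Sparse Bilinear Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Shi, Xu and Baraniuk on block coordinate proximal descent for sparse bilinear logistic regression. The theorem says that a bounded sequence of iterates converges if the Kurdyka-{\L}ojasiewicz inequality holds at one of its limit points, at a rate determined by the exponent. We move the inequality back by one iterate using subadditivity, and then telescope the truncated distance to the limit point. This removes the induction that traps the iterates in a ball, the estimate that couples consecutive steps, and the recursion for tail sums. No hypothesis is added, and all three convergence rates are recovered.
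\end{abstract}

\section{Introduction}

Bilinear logistic regression~\cite{dyrholm} classifies matrix-valued data, such as images and multichannel brain recordings, with a weight matrix in factored form. Shi, Xu and Baraniuk~\cite{sxb} added sparsity promoting penalties to the two factors and minimized the resulting non-convex objective by alternating proximal gradient steps.

Their main result is global convergence: if the iterates are bounded and the objective satisfies the Kurdyka-{\L}ojasiewicz (KL) inequality at one limit point, then the whole sequence tends to that point~\cite[Theorem 4.2]{sxb}. The limit is stationary, and convergence is finite, linear or sublinear according to the KL exponent~\cite[Theorems 4.1 and 4.3]{sxb}.

Two obstacles account for most of the length of such proofs. A proximal step controls the subgradient at its end point, while the classical length estimate needs control at its starting point. Moreover, the KL inequality holds only in a ball, and the iterates are not known in advance to remain there.

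In this paper, we remove each obstacle with one elementary inequality. There are three contributions. First, we show that subadditivity of a power function carries the KL inequality from the end of a step to its start. Second, we truncate the distance to the limit point at the radius of the ball, which gives an inequality valid at every iteration, inside the ball or not. Its sum proves convergence. Third, we obtain the rates from the same two estimates by evaluating one integral. We also prove every property of the algorithm that we need. The convergence proofs take only calculus and basic subdifferential rules for granted.

\section{Sparse bilinear logistic regression}

\subsection{Problem Definition}

The data are matrices $\bX_i\in\mathbb{R}^{s\times t}$ with labels $y_i\in\{-1,+1\}$, $1\le i\le n$. The unknown is $\bW=(\bU,\bV,b)\in\mathbb{R}^{s\times r}\times\mathbb{R}^{t\times r}\times\mathbb{R}$, and $\|\cdot\|$ denotes the Euclidean (Frobenius) norm. With $h(z)=\log(1+\exp(-z))$, the problem is
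\begin{equation}\label{eq:main}
\min_{\bW}\ F(\bW)\triangleq\ell(\bW)+R(\bW),
\end{equation}
where
\[
\ell(\bW)=\frac1n\sum_{i=1}^n h\big(y_i(\tr(\bU^\top\bX_i\bV)+b)\big),\qquad R(\bW)=r_1(\bU)+r_2(\bV).
\]
The penalties $r_1,r_2$ are proper, lower semicontinuous and convex. This includes all finite convex functions, in particular the elastic net $\mu_1\|\cdot\|_1+\frac{\mu_2}{2}\|\cdot\|^2$. Since $\ell$ is smooth, the limiting subdifferential of $F$ is~\cite[8.8 and 8.12]{rw}
\begin{equation}\label{eq:sub}
\partial F(\bW)=\nabla\ell(\bW)+\partial R(\bW),\qquad
\partial R(\bW)=\partial r_1(\bU)\times\partial r_2(\bV)\times\{0\},
\end{equation}
where $\partial R$, $\partial r_1$ and $\partial r_2$ are convex subdifferentials. We call $\bW$ stationary if $\mathbf{0}\in\partial F(\bW)$.

\subsection{Prior Art}

The \emph{gap} of an iterate is its objective value minus the value at the limit point. The KL inequality~\cite{loj,kurdyka}, stated in Definition~\ref{def:kl}, bounds a power of the gap by the size of a subgradient.

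\subsubsection{Bounding the Steps}

{\L}ojasiewicz's idea is to bound the distance traveled by the decrease of a power of the gap. Absil, Mahony and Andrews~\cite{ama} carried it out for methods that control the gradient at the start of each step. For proximal methods, the usual substitute bounds a step by a fraction of the preceding step plus such a decrease~\cite{ab,abs,xy}, and \cite{sxb} follows this route. For the backward Euler scheme, Merlet and Pierre~\cite{mp} bound a single step by distinguishing whether or not it halves the gap. Their estimate is the closest precedent for our inequality~\eqref{eq:step}.

\subsubsection{Staying Near the Limit Point}

The standard treatment selects a late iterate satisfying a smallness condition and proves by induction that its successors stay in the KL ball~\cite{abs,xy,sxb,bmmn}. Bolte, Sabach and Teboulle~\cite{bst} instead make the inequality uniform over all limit points by a finite covering. The most concise earlier proof we know, due to Lewis and Tian~\cite[Theorems 5.4 and 6.5]{lt}, is of this second kind. It needs the KL inequality at every limit point, which is more than \cite{sxb} assumes.

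\subsubsection{Convergence Rates}

Attouch and Bolte~\cite{ab} derive rates from a nonlinear recursion for the remaining length of the sequence, and \cite{sxb} cites their argument for the sublinear case. Frankel, Garrigos and Peypouquet~\cite[Theorems 3 and 4]{fgp} bound the distance by the gap once convergence is known, and estimate the gap by splitting cases on the ratio of successive gaps. For explicit methods they give a direct integration~\cite[Theorem 5]{fgp}, which we borrow.

\subsection{Our New Argument}

We measure each iteration by the square root of the decrease it produces. An auxiliary scalar also replaces the step length in~\cite{hgp}. With our choice, successive gaps satisfy an exact identity, and subadditivity turns that identity into the estimate~\eqref{eq:shift} that an explicit method would satisfy. The truncation in~\eqref{eq:trunc} then handles localization. We have not seen these two devices used in this way before. The preparatory lemmas and the subsequence theorem are standard.

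\section{Numerical Algorithm to Solve \eqref{eq:main}}

\subsection{Block Coordinate Proximal Descent}

Let
\[
Q_L(\bW;\bP)=\ell(\bP)+\langle\nabla\ell(\bP),\bW-\bP\rangle+\frac L2\|\bW-\bP\|^2 .
\]
Iteration $k\ge1$ of \cite[Algorithm 2]{sxb} consists of two \emph{half-steps}:
\begin{subequations}\label{eq:update}
\begin{align}
\bZ^k=(\bU^k,\bV^{k-1},\hat b^k)&=\argmin_{\bW:\ \bV=\bV^{k-1}}\ Q_{L_u^k}(\bW;\bW^{k-1})+R(\bW),\label{eq:up1}\\
\bW^k=(\bU^k,\bV^k,b^k)&=\argmin_{\bW:\ \bU=\bU^{k}}\ Q_{L_v^k}(\bW;\bZ^{k})+R(\bW).\label{eq:up2}
\end{align}
\end{subequations}
Each problem is strongly convex and separates into a matrix update and an update of $b$, giving the four updates written in~\cite{sxb}. The algorithm is run without a stopping test. We take $F(\bW^0)<\infty$, which is automatic for finite penalties.

\subsection{Selection of $L_u^k$ and $L_v^k$}

Fix $L_{\min},L_u^0,L_v^0>0$ and $\eta>1$. A half-step from $\bP$ tries the values $L=\max(L_{\min},\eta^jL')$ for $j=-1,0,1,\dots$, where $L'$ is the previous parameter of the same block. It accepts the first value whose minimizer $\bP^+$ satisfies
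\begin{equation}\label{eq:test}
\ell(\bP^+)\le Q_L(\bP^+;\bP).
\end{equation}

\begin{lemma}\label{lem:L}
The backtracking always terminates. If $\{\bW^k\}$ is bounded, then so is $\{\bZ^k\}$, and all $L_u^k,L_v^k$ with $k\ge1$ lie in a fixed interval $[L_{\min},L_{\max}]$.
\end{lemma}
\begin{proof}
For fixed $\bV$, the $i$th argument of $h$ is linear in $(\bU,b)$ with gradient $y_i(\bX_i\bV,1)$. Since $0\le h''\le1$, Taylor's theorem shows that \eqref{eq:up1} passes the test whenever $L\ge1+\frac1n\sum_i\|\bX_i\bV^{k-1}\|^2$. Likewise, \eqref{eq:up2} passes whenever $L\ge1+\frac1n\sum_i\|\bX_i^\top\bU^{k}\|^2$. This proves termination.

If $\{\bW^k\}$ is bounded, these thresholds have a common bound $\Lambda$. An accepted value is either the first trial, which is at most $\max(L_{\min},L')$, or is at most $\eta$ times a rejected value. Hence $L_{\max}=\max(L_{\min},L_u^0,L_v^0,\eta\Lambda)$ works. Finally, $|h'|\le1$ gives $|\hat b^k-b^{k-1}|\le1/L_{\min}$, so $\{\bZ^k\}$ is bounded.
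\end{proof}

The explicit Lipschitz constants offered in~\cite{sxb} as an alternative to backtracking exceed the two thresholds and are bounded along bounded sequences. Everything below therefore applies to them as well.

\section{Convergence Analysis}

We work under the standing assumption of~\cite{sxb}, omitting the existence of a stationary point, which follows from the rest.

\begin{assumption}\label{ass}
The function $F$ is bounded below, and $\{\bW^k\}$ is bounded.
\end{assumption}

The next lemma contains the familiar sufficient decrease and subgradient estimates; compare~\cite{bt,abs,sxb}.

\begin{lemma}\label{lem:d}
Under Assumption~\ref{ass}, $F(\bW^k)$ is non-increasing. Put $d_k=\sqrt{F(\bW^{k-1})-F(\bW^k)}$. Then $d_k\to0$, and there is $A>0$ such that, for all $k\ge1$,
\begin{equation}\label{eq:d}
\|\bW^k-\bW^{k-1}\|\le Ad_k,\qquad \dist(\mathbf{0},\partial F(\bW^k))\le Ad_k .
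\end{equation}
\end{lemma}
\begin{proof}
Consider a half-step from $\bP$ to $\bP^+$. By optimality, in the variables being updated, $-\nabla\ell(\bP)-L(\bP^+-\bP)$ is a subgradient of $R$ at $\bP^+$. Thus
\[
R(\bP^+)\le R(\bP)-\langle\nabla\ell(\bP),\bP^+-\bP\rangle-L\|\bP^+-\bP\|^2 .
\]
Adding \eqref{eq:test} gives $F(\bP^+)\le F(\bP)-\frac L2\|\bP^+-\bP\|^2$. So $F(\bW^k)$ decreases to a finite limit, $d_k\to0$, and both half-steps of iteration $k$ have length at most $cd_k$, where $c=\sqrt{2/L_{\min}}$.

Take the $\bU$-component of the first optimality condition and the $(\bV,b)$-components of the second. By \eqref{eq:sub},
\[
\bG^k\triangleq-\begin{pmatrix}
\nabla_{\bU}\ell(\bW^{k-1})+L_u^k(\bU^k-\bU^{k-1})\\
\nabla_{\bV}\ell(\bZ^{k})+L_v^k(\bV^k-\bV^{k-1})\\
\nabla_{b}\ell(\bZ^{k})+L_v^k(b^k-\hat b^{k})
\end{pmatrix}\in\partial R(\bW^k).
\]
By Lemma~\ref{lem:L}, some ball contains all $\bW^k$ and $\bZ^k$. If $L_G$ is a Lipschitz constant of the smooth map $\nabla\ell$ on that ball, then
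\[
\|\nabla\ell(\bW^k)+\bG^k\|\le(3L_G+2L_{\max})\,cd_k .
\]
Hence $A=c(2+3L_G+2L_{\max})$ satisfies both bounds.
\end{proof}

\begin{theorem}[Subsequence Convergence]\label{thm:sub}
Under Assumption~\ref{ass}, each limit point $\Wb$ of $\{\bW^k\}$ is stationary, and $F(\bW^k)\downarrow F(\Wb)$.
\end{theorem}
\begin{proof}
Along a subsequence tending to $\Wb$, the preceding proof gives $\bG^k\to-\nabla\ell(\Wb)$. Passing to the limit in the subgradient inequality for $\bG^k$ along this subsequence, we get
\[
R(\bW)\ge\limsup R(\bW^k)-\langle\nabla\ell(\Wb),\bW-\Wb\rangle\quad\text{for all }\bW .
\]
Lower semicontinuity gives $\liminf R(\bW^k)\ge R(\Wb)$, so $-\nabla\ell(\Wb)\in\partial R(\Wb)$. Taking $\bW=\Wb$ shows that $F(\bW^k)\to F(\Wb)$ along the subsequence, and monotonicity extends this to the whole sequence.
\end{proof}

\begin{definition}[Kurdyka-{\L}ojasiewicz Inequality]\label{def:kl}
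The function $F$ satisfies the KL inequality at $\Wb$ with exponent $\theta\in[0,1)$ if there are $C,\rho>0$ such that
\begin{equation}\label{eq:kl}
\big(F(\bW)-F(\Wb)\big)^\theta\le C\,\dist(\mathbf{0},\partial F(\bW))
\end{equation}
whenever $\|\bW-\Wb\|<\rho$ and $F(\Wb)<F(\bW)<\infty$.
\end{definition}

The definition in~\cite{sxb} uses $|F(\bW)-F(\Wb)|$ on a whole neighborhood, so it implies this one with the same $\theta$. We can now prove the main theorem.

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $F$ satisfy the KL inequality at one limit point $\Wb$ of $\{\bW^k\}$. Then $\bW^k\to\Wb$. More precisely, put $e_k=F(\bW^k)-F(\Wb)$ and $\sigma=\max(\theta,\frac12)$. There is $M>0$ such that
\begin{equation}\label{eq:bound}
\min\big(\rho,\|\bW^k-\Wb\|\big)\le Me_k^{1-\sigma}\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
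We have $e_{k-1}=e_k+d_k^2$, and $e_k\downarrow0$ by Theorem~\ref{thm:sub}. Write $a_k$ for the left side of \eqref{eq:bound}.

Suppose $k\ge1$ and $a_k<\rho$. By \eqref{eq:d} and \eqref{eq:kl}, either $e_k=0$ or $e_k^\theta\le CAd_k$. Subadditivity of $x\mapsto x^\sigma$ therefore gives
\begin{equation}\label{eq:shift}
e_{k-1}^\sigma\le e_k^\sigma+d_k^{2\sigma}\le Kd_k,\qquad K\triangleq(1+e_0)(CA+1),
\end{equation}
because the spare factors $e_k^{\sigma-\theta}$ and $(d_k^2)^{\sigma-1/2}$ are at most $1+e_0$. The interval $[e_k,e_{k-1}]$ has length $d_k^2$, and $x^\sigma\le Kd_k$ on it. Hence, with $M=AK/(1-\sigma)$,
\begin{equation}\label{eq:step}
\|\bW^k-\bW^{k-1}\|\le Ad_k\le AK\int_{e_k}^{e_{k-1}}\frac{dx}{x^\sigma}=M\big(e_{k-1}^{1-\sigma}-e_k^{1-\sigma}\big),
\end{equation}
where all terms vanish if $d_k=0$.

It follows that, for \emph{every} $k\ge1$,
\begin{equation}\label{eq:trunc}
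a_{k-1}-a_k\le M\big(e_{k-1}^{1-\sigma}-e_k^{1-\sigma}\big).
\end{equation}
Indeed, if $a_k<\rho$, this is \eqref{eq:step} and the triangle inequality. If $a_k=\rho$, the left side is at most zero and the right side is at least zero.

Summing \eqref{eq:trunc} gives $a_k\le a_N+Me_k^{1-\sigma}$ for all $N>k$. Since $\Wb$ is a limit point, $\liminf_N a_N=0$, and \eqref{eq:bound} follows. As $e_k\to0$, we conclude that $\bW^k\to\Wb$.
\end{proof}

\begin{remark}
The KL inequality is a hypothesis of the theorem, here as in~\cite{sxb}. For elastic net penalties it holds at every point. This can be seen from {\L}ojasiewicz's theorem~\cite{loj}: a function $f$ that is real analytic near $\bar x$ satisfies $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$ near $\bar x$, for some $\theta\in(0,1)$ and $C>0$.

To apply it, prescribe a sign in $\{-,0,+\}$ for each entry of $\bU$ and $\bV$. The resulting set $S$ is open in a linear subspace $E$, and on the closure of $S$ the function $F$ agrees with an analytic function $f$ on $E$. For $\bW\in S$, every element of $\partial F(\bW)$ has orthogonal projection $\nabla f(\bW)$ onto $E$, so $\|\nabla f(\bW)\|\le\dist(\mathbf{0},\partial F(\bW))$. A small ball about $\Wb$ meets only those sets $S$ whose closures contain $\Wb$. Shrink it so that $|F-F(\Wb)|\le1$ and the inequalities for these finitely many $f$ all hold, and take the largest $\theta$ and $C$. This is an elementary instance of the stratification argument in~\cite{bdls,lt}.
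\end{remark}

\begin{theorem}[Convergence Rate]\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item if $\theta=0$, then $\bW^k=\Wb$ for all large $k$;
\item if $0<\theta\le\frac12$, then $\|\bW^k-\Wb\|\le C'\tau^k$ for some $C'>0$ and $\tau\in(0,1)$;
\item if $\frac12<\theta<1$, then $\|\bW^k-\Wb\|\le C'k^{-\frac{1-\theta}{2\theta-1}}$ for some $C'>0$ and all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
If some $e_k$ vanishes, \eqref{eq:bound} gives $\bW^j=\Wb$ for all $j\ge k$, and we are done. So assume that all $e_k$ are positive, and choose $k_0$ with $\|\bW^k-\Wb\|<\rho$ for $k>k_0$. For these $k$, \eqref{eq:shift} shows that $d_k>0$ and $\int_{e_k}^{e_{k-1}}x^{-2\sigma}dx\ge d_k^2/(Kd_k)^2=K^{-2}$. Adding up, we get
\begin{equation}\label{eq:time}
\int_{e_k}^{e_0}\frac{dx}{x^{2\sigma}}\ge\frac{k-k_0}{K^2}\qquad(k>k_0).
\end{equation}
It suffices to prove each bound for large $k$, since $C'$ can be enlarged.

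\textbf{Case 1: $\theta=0$.} By \eqref{eq:d} and \eqref{eq:kl}, $1\le CAd_k$ for $k>k_0$. This contradicts $d_k\to0$, so some $e_k$ must vanish.

\textbf{Case 2: $0<\theta\le\frac12$.} The integral in \eqref{eq:time} equals $\log(e_0/e_k)$. With $\tau=\exp(-1/(2K^2))$, \eqref{eq:bound} gives
\[
\|\bW^k-\Wb\|\le M\sqrt{e_k}\le M\sqrt{e_0}\,\tau^{k-k_0}.
\]

\textbf{Case 3: $\frac12<\theta<1$.} The integral is at most $e_k^{1-2\theta}/(2\theta-1)$, so \eqref{eq:bound} gives
\[
\|\bW^k-\Wb\|\le Me_k^{1-\theta}\le M\left(\frac{(2\theta-1)(k-k_0)}{K^2}\right)^{-\frac{1-\theta}{2\theta-1}} .
\]
Finally, $k-k_0\ge k/2$ for large $k$.
\end{proof}

\begin{remark}
The proof in~\cite{sxb} also yields $\sum_k\|\bW^k-\bW^{k-1}\|<\infty$. We did not need this fact, but it follows by summing \eqref{eq:step} over all large $k$.
\end{remark}

\section{Discussion}

We have proved Theorems 4.1--4.3 of~\cite{sxb} under their original hypotheses. Beyond the standard estimates, the argument consists of the four displays \eqref{eq:shift}--\eqref{eq:time}.

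\subsection{What Has Been Removed}

Table~\ref{tab} compares the ingredients of the proofs. Inequality \eqref{eq:shift} is used twice: it replaces the estimate coupling two steps, and it lets us obtain the sublinear rate by direct integration. Inequality \eqref{eq:trunc} replaces the smallness condition, the trapping induction and the appeal to the Cauchy criterion. Its sum is already the distance bound that the rates require.

\begin{table}[h]
\caption{Ingredients of KL convergence proofs for proximal methods.}\label{tab}
\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}\hline
Proof & KL needed at & Step bound & Localization & Sublinear rate\\\hline
\cite{sxb} & one limit point & two steps & induction & tail recursion~\cite{ab}\\
\cite{abs,fgp,bmmn} & one limit point & two steps & induction & case split\\
\cite{lt} & all limit points & two steps & finite covering & induction\\
This paper & one limit point & one step & truncation & one integral\\\hline
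\end{tabular}
\end{center}
\end{table}

\subsection{Generalization Beyond Power Functions}

Several of the cited proofs allow a more general KL inequality than \cite{sxb} does, and truncation covers that setting too. Let $\varphi$ be continuous and concave on $[0,\epsilon)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\epsilon)$. Replace \eqref{eq:kl} by
\[
\varphi'\big(F(\bW)-F(\Wb)\big)\dist(\mathbf{0},\partial F(\bW))\ge1
\]
for points of the ball with gap in $(0,\epsilon)$, and discard finitely many iterates so that $e_0<\epsilon$.

In place of subadditivity we use the halving dichotomy of~\cite{mp}. Suppose $a_k<\rho$ and $e_k<x<e_{k-1}$. If $x\le2e_k$, then $Ad_k\varphi'(x/2)\ge Ad_k\varphi'(e_k)\ge1$. Otherwise $d_k^2>x-e_k>x/2$. In both cases $1/d_k\le A\varphi'(x/2)+\sqrt{2/x}$. Integrating over the interval gives
\[
d_k\le\psi(e_{k-1})-\psi(e_k),\qquad\psi(x)\triangleq2A\varphi(x/2)+2\sqrt{2x},
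\]
which also holds when $d_k=0$. Truncating and summing as in \eqref{eq:trunc} yields $a_k\le A\psi(e_k)\to0$. This argument uses only \eqref{eq:d} and a limit point with $e_k\downarrow0$, so it applies to any descent method with those properties, including the abstract scheme of~\cite{abs}.

\end{document}
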